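\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}
\newtheorem{claim}[theo]{{\sc Claim}}
\theoremstyle{remark}
\newtheorem{remark}[theo]{{\sc Remark}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathsf M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\fc}{\mathfrak c}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Uncomputable large deviations]
{Uncomputable large deviations near the Gaussian ensembles of the tenfold way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eichelsbacher and Stolz found explicit rate functions for the empirical eigenvalue measures of the invariant Gaussian ensembles in the ten symmetry classes of mesoscopic physics. We show that an arbitrarily small change of the variances can rule out any such formula. In each class (with a rational aspect ratio in the chiral ones) we multiply the variances by factors arbitrarily close to $1$, following one fixed block pattern. For the resulting ensemble, no algorithm computes the limiting free energy of a given polynomial potential, even up to a bounded error, and no subsequential rate function at speed $n^2$ can be computed from below. The proof starts from $\mathrm{MIP}^*=\mathrm{RE}$. It also shows that two inverse eigenvalue problems are undecidable when the matrix size is left free: Horn's problem for seven hermitian matrices and eleven of their pairwise sums, and the problem for block matrices with one fixed zero pattern.
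\end{abstract}

\maketitle

For the Gaussian ensembles of Wigner and Dyson, the cost of an atypical spectrum has been known in closed form for thirty years. Let $L_n$ be the empirical eigenvalue measure of a suitably normalized GOE matrix of size $n$. Ben Arous and Guionnet (\cite{BAG}) proved that $L_n$ satisfies a Large Deviation Principle (LDP) with speed $n^2$ and rate function
$$
I(\mu)=\frac12\int x^2\,\mu(dx)-\frac12\iint\log|x-y|\,\mu(dx)\,\mu(dy)-{\rm const}.
$$
That is, $n^{-2}\log\PP(L_n\in A)$ is asymptotically at most $-\inf_A I$ for weakly closed $A$, and at least $-\inf_A I$ for weakly open $A$. Eichelsbacher and Stolz (\cite{ES}) obtained formulae of the same kind for all ten symmetry classes of \cite{AZ}, \cite{HHZ}. Their Gaussian ensembles have entries which are independent up to symmetry, with variances chosen so that the law is invariant under the compact group of the class.

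The limit laws do not depend on this exact choice. The semicircle law, for instance, persists when the variances are comparable and have constant row sums. It is therefore natural to ask how far the explicit large deviation results extend to Gaussian matrices with a variance profile. Guionnet (\cite{Gu}) proved a large deviation upper bound for such matrices; we know of no published matching lower bound for general profiles. Other results suggest that invariance might be dispensable. There are explicit or variational rate functions for Gaussian matrices with a deterministic shift (\cite{GZ}), for heavy-tailed and sparse Wigner matrices at lower speeds (\cite{BC}, \cite{Aug}), and for the largest eigenvalue of matrices with a variance profile (\cite{DGH}).

We show that for the empirical measure there is an obstruction arbitrarily close to each of the ten invariant ensembles. Call a function $I$ on probability measures {\it effective} if $I=\sup_k\Phi_k$, where an algorithm, given $k$, supplies a Lipschitz constant of $\Phi_k$ for the bounded Lipschitz metric and evaluates $\Phi_k$ to any precision at any {\it rational measure}, i.e., a measure with finitely many rational atoms and rational weights. For rational parameters the Gaussian rate functions of \cite{ES} are effective, since the proof there writes them as suprema of double integrals of truncated kernels.

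Our example divides the indices into $84481$ groups, all but one of them as small a proportion as we please. It multiplies each variance by one of three numbers, as close to $1$ as we please, according to the groups of its row and column. We prove the following about this one ensemble $X_n$, in each of the ten classes. In the chiral classes the limiting aspect ratio is taken to be rational.
\begin{itemize}
\item Knowing the limiting free energy, i.e., any limit point of
$$n^{-2}\log\E\exp(-n\Tr V(X_n)),$$
up to a bounded error for all even rational polynomials $V$ with positive leading coefficient suffices to solve the halting problem (Theorem \ref{main}).
\item $L_n$ satisfies LDPs with speed $n^2$ along subsequences, and none of their rate functions is effective (Corollary \ref{rate}).
\item There is no computable bound, in terms of $V$, on the size $n$ from which on the free energy is close to its limit points (Corollary \ref{slow}).
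\end{itemize}
Outside a small corner of the matrix the variances may even be lowered at will. As a consequence, in the nonchiral classes the free energy of bounded potentials is uncomputable for a Baire-generic continuous profile, even if the profile is supplied by an oracle (Corollary \ref{generic}). These statements concern the free energy as a function of $V$. We do not exhibit a single uncomputable value, and we do not decide whether the LDP holds along the full sequence.

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen (\cite{JNVWY}), which refuted Connes' embedding conjecture. For the joint law of several matrices it is already known that the natural large deviation upper bound of \cite{BCG} need not be sharp; see \cite{OAI} for a separation of the two free entropies at finite entropy. An uncomputability result for Gaussian networks has appeared in \cite{Net}. Closest to our method is the work of Collins and Dykema (\cite{CD}), who expressed Connes' problem through the spectra of sums $a_1\otimes x_1+a_2\otimes x_2$ with matrix coefficients of unbounded size. The difficulty in our setting is that there are no coefficients to choose. The ensemble is fixed and its entries are independent, so the Turing machine has to be encoded in the spectrum alone.

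The paper is organized as follows. Section \ref{horn} encodes a Turing machine in the spectra of eighteen fixed linear combinations of seven hermitian matrices. Section \ref{pattern} merges these into the spectrum of one matrix with a fixed pattern of zero blocks. Section \ref{energy} replaces the zero pattern by a quadratic penalty, and eigenvalues by singular values, which are all that one observes in seven of the ten classes. In Section \ref{gauss} the penalty becomes the exponent of a Gaussian density. It governs the probability of strongly dilated spectra, and this yields the results above.

\section{Spectra of sums of hermitian matrices}
\label{horn}

A {\it tracial algebra} is a von Neumann algebra with a faithful normal tracial state $\tau$. We write $\|x\|_2^2=\tau(x^*x)$ and $\|x\|_1=\tau(|x|)$, while $\|x\|$ is the operator norm. The {\it law} of a self-adjoint element is its spectral measure under $\tau$. For a matrix it is the empirical eigenvalue measure. A {\it matrix ultraproduct} is a tracial ultraproduct of full matrix algebras. Since projections lift to projections, a nonzero corner of a matrix ultraproduct, with its normalized trace, is again one.

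A {\it quantum $3$-colouring} of a graph $\Gamma$ in a tracial algebra is a family of projections $E^v_i$, indexed by vertices $v$ and colours $i=1,2,3$, such that $\sum_iE^v_i=1$ and $E^v_iE^w_i=0$ for adjacent $v,w$. The only deep result that we use is the following.

\begin{prop}\label{mip}
There is an algorithm which assigns to each Turing machine $\M$ a finite simple graph $\Gamma_\M$ with the following properties. If $\M$ halts, then $\Gamma_\M$ has a quantum $3$-colouring in a matrix algebra. If $\M$ does not halt, it has none in any matrix ultraproduct.
\end{prop}

\begin{proof}
By \cite{JNVWY} one can compute a synchronous game which has a perfect finite-dimensional strategy if $\M$ halts, and quantum value at most $1/2$ otherwise. By \cite[Thms.\ 4.5, 4.6, Prop.\ 2.3]{Ha} it can be converted into a $3$-colouring game without changing the existence of perfect quantum or quantum approximate strategies. A colouring in a matrix ultraproduct yields a perfect quantum approximate strategy (\cite{KPS}). See also \cite{Ji}, \cite{CM}.
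\end{proof}

Let $\Pi=\{15,16,24,26,35,36,45,57,67\}$, a set of pairs of indices. Let $\ell_1,\dots,\ell_{18}$ be the linear forms
$$
x_1,\dots,x_7,\qquad x_1+x_2,\qquad x_3+x_4,\qquad x_k+x_l\quad(kl\in\Pi).
$$

\begin{theo}\label{thhorn}
There is an algorithm which assigns to each Turing machine $\M$ rational probability measures $\mu_1,\dots,\mu_{18}$ on $[-2,2]$, the first seven centred and supported in $[-1,1]$, such that the following hold.
\begin{itemize}
\item[(a)] If $\M$ halts, there are hermitian matrices $x_1,\dots,x_7$ such that $\ell_j(x)$ has law $\mu_j$ for all $j$.
\item[(b)] If $\M$ does not halt, no matrix ultraproduct contains self-adjoint elements with this property.
\end{itemize}
\end{theo}

For the forms $x_1$, $x_2$, $x_1+x_2$ alone, the possible spectra are described by Horn's inequalities (see \cite{Fu}). The proof combines two extreme cases of that problem. The first is an equality case of the Hoffman--Wielandt inequality. The second is a version of the classical rigidity of rank one perturbations.

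\begin{lem}\label{comm}
Let $\xi,\xi'$ be real random variables with finitely many values, such that distinct values of $\xi$ differ by more than $2\max|\xi'|$. If self-adjoint elements $x$, $x'$, $x+x'$ of a tracial algebra have the laws of $\xi$, $\xi'$, $\xi+\xi'$, then $x$ and $x'$ commute and have the joint law of $(\xi,\xi')$.
\end{lem}

\begin{proof}
For a value $y$ of $\xi+\xi'$ let $\varphi(y)$ be the unique nearest value of $\xi$, so that $\xi=\varphi(\xi+\xi')$. Let $e_s$ and $f_y$ be the spectral projections of $x$ and $x+x'$. Since $\tau(e_sf_y)=\|e_sf_y\|_2^2$,
$$
\tau(x'^2)=\sum_{s,y}(y-s)^2\,\|e_sf_y\|_2^2\ \ge\ \sum_y(y-\varphi(y))^2\,\tau(f_y)=\E\,\xi'^2 .
$$
The two ends are equal, so $e_sf_y=0$ for $s\ne\varphi(y)$. Hence $x=\varphi(x+x')$, which gives both assertions.
\end{proof}

\begin{lem}\label{rigid}
Let $m\ge2$. Consider self-adjoint $x,x'$ such that the law of $x$ is uniform on $\{2,4,\dots,2m\}$, the law of $x'$ is $(1-\frac1m)\delta_0+\frac1m\delta_m$, and the law of $x+x'$ is uniform on $\{3,5,\dots,2m+1\}$. Such a pair exists in $M_m(\mathbb C)$. In any tracial algebra, such a pair generates a unital copy of $M_m(\mathbb C)$ in which the spectral projections $e_v$ of $x$ at $2v$ are the diagonal matrix units.
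\end{lem}

\begin{proof}
By interlacing, $\prod_{k=1}^m\frac{z-2k-1}{z-2k}=1-m\sum_v\frac{w_v}{z-2v}$ with $w_v>0$ and $\sum_vw_v=1$. The matrices $x=\diag(2,\dots,2m)$ and $x'=m(\sqrt{w_vw_{v'}})_{v,v'}$ therefore have the required laws.

In general, $x'=mJ$ for a projection $J$ of trace $1/m$. Let $f$ be the spectral projection of $x+x'$ at $y=2k+1$. Then $f=m(y-x)^{-1}Jf$. Thus $Jf$ has right support $f$, so its left support has trace $1/m$ and must equal $J$. From $Jf=mJ(y-x)^{-1}J\cdot Jf$ we obtain
$$
\sum_{v=1}^m\frac{Je_vJ}{2k+1-2v}=\frac Jm,\qquad k=1,\dots,m.
$$
Cauchy matrices are invertible, so $Je_vJ=w_vJ$ with the same $w_v$ as above. The partial isometries $u_v=w_v^{-1/2}e_vJ$ satisfy $u_v^*u_v=J$ and, by comparison of traces, $u_vu_v^*=e_v$. Hence the $u_vu_{v'}^*$ are matrix units, and $J=\sum_{v,v'}\sqrt{w_vw_{v'}}\,u_vu_{v'}^*$ lies in their span.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thhorn}]
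We store the vertices of $\Gamma_\M$ in two matrix registers, in the spirit of the introspection technique of \cite{JNVWY}, \cite{NZ}. Let the vertices be $1,\dots,m$, with $m\ge2$. Call $(v,w)$ {\it close} if $v$ and $w$ are equal or adjacent. Choose $(v,w)$ uniformly among all pairs. Then choose colours $(i,j)$ uniformly among the equal pairs if $v=w$, among the unequal pairs if $v,w$ are adjacent, and among all pairs otherwise. Each of $i$, $j$ is uniform and independent of $(v,w)$.

Fix an injective numbering $\langle\cdot\rangle$ of tuples by positive integers, and an integer $\Lambda$ which exceeds $4m$ and twice every number $\langle\cdot\rangle$ used below. Put
$$
\xi_1=2v,\quad \xi_3=2w\Lambda,\quad \xi_5=\langle v,i\rangle\Lambda^2,\quad \xi_6=\langle w,j\rangle\Lambda^3,
$$
and let $\xi_7=\langle v,w,i,j\rangle\Lambda^4$ if $(v,w)$ is close, $\xi_7=0$ otherwise. Let $\xi_2$ and $\xi_4/\Lambda$ have law $(1-\frac1m)\delta_0+\frac1m\delta_m$, independently of each other and of the rest. We prescribe that
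\begin{itemize}
\item $x_k$ has the law of $\xi_k$, and $x_k+x_l$ has the law of $\xi_k+\xi_l$ for $kl\in\Pi$;
\item $x_1+x_2$ and $(x_3+x_4)/\Lambda$ are uniform on $\{3,5,\dots,2m+1\}$.
\end{itemize}
The $\mu_j$ are the laws which result from the invertible substitution $x_k\mapsto(x_k-\E\xi_k)/\Lambda^5$. We argue before this substitution.

(a) Take a colouring by matrices. If $v,w$ are adjacent, then $E^v_iE^w_jE^v_k=0$ for $i\neq k$. This is clear for $j\in\{i,k\}$, and otherwise follows from $E^w_j=1-E^w_i-E^w_k$. So $E^v_i$ and $E^w_j$ commute, as observed in \cite{Ji}. After taking the direct sum over the six permutations of the colours, we have $\tau(E^v_i)=1/3$, and $\tau(E^v_iE^w_j)=1/6$ for adjacent $v,w$ and $i\ne j$. With $x,x',e_v\in M_m(\mathbb C)$ from Lemma \ref{rigid}, set
\begin{gather*}
x_1=x\otimes1\otimes1,\quad x_2=x'\otimes1\otimes1,\quad x_3=\Lambda\,1\otimes x\otimes1,\quad x_4=\Lambda\,1\otimes x'\otimes1,\\
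x_5=\Lambda^2\sum_{v,i}\langle v,i\rangle\,e_v\otimes1\otimes E^v_i,\qquad
x_6=\Lambda^3\sum_{w,j}\langle w,j\rangle\,1\otimes e_w\otimes E^w_j,\\
x_7=\Lambda^4\sum_{(v,w)\ {\rm close}}\ \sum_{i,j}\langle v,w,i,j\rangle\,e_v\otimes e_w\otimes E^v_iE^w_j .
\end{gather*}
For $kl\in\Pi$ the matrices $x_k,x_l$ commute and have the joint law of $(\xi_k,\xi_l)$. So all eighteen laws are as prescribed.

(b) Suppose that a matrix ultraproduct $\cA$ contains a solution. By Lemma \ref{comm}, for $kl\in\Pi$ the elements $x_k,x_l$ commute and have the joint law of $(\xi_k,\xi_l)$. By Lemma \ref{rigid}, the pairs $x_1,x_2$ and $x_3,x_4$ generate copies $\cA_1$ and $\cA_2$ of $M_m(\mathbb C)$. The pairs $35,45$ show that $x_5$ commutes with $\cA_2$, and the pair $15$ that $x_1$ is a function of $x_5$. Likewise $x_6$ commutes with $\cA_1$, and $x_3$ is a function of $x_6$. Together with the pair $24$ this shows that $\cA_1$ and $\cA_2$ commute. Hence $\cA=\cA_1\otimes\cA_2\otimes\mathcal N$, where $\mathcal N$ is isomorphic to a corner of $\cA$.

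The spectral projection of $x_5$ labelled $\langle v,i\rangle$ commutes with $\cA_2$ and lies under $e_v\otimes1\otimes1$. So it equals $e_v\otimes1\otimes E^v_i$, where the $E^v_i\in\mathcal N$ are projections with $\sum_iE^v_i=1$. Similarly $x_6$ has spectral projections $1\otimes e_w\otimes F^w_j$.

Fix a close pair $(v,w)$. By the pairs $57,67$, the spectral projection of $x_7$ labelled $\langle v,w,i,j\rangle$ lies under both of these projections. It therefore equals $e_v\otimes e_w\otimes R_{ij}$ with $R_{ij}\le E^v_i$ and $R_{ij}\le F^w_j$. The $R_{ij}$ are orthogonal and their traces add up to $1$, so
$$E^v_i=\sum_jR_{ij},\qquad F^w_j=\sum_iR_{ij}.$$
If $v=w$, then $R_{ij}=0$ for $i\ne j$, whence $E^v_i=F^v_i$. If $v,w$ are adjacent, then $E^v_iF^w_i=R_{ii}=0$. We have found a quantum $3$-colouring in $\mathcal N$, so $\M$ halts.
\end{proof}

\section{A universal pattern of zero blocks}
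\label{pattern}

Put $K=42240$. We have not tried to make this number small. In this section a {\it block matrix} is a $K\times K$ array of square blocks of some common size. We identify the block $H_{ab}$ with $P_aHP_b$, where the $P_a$ are the coordinate projections.

\begin{theo}\label{thpattern}
There are a simple graph $G$ on $\{1,\dots,K\}$, with adjacency relation $\sim$, and an algorithm which assigns to each Turing machine $\M$ a rational probability measure $\mu_\M$ on $[-1,1100]$, such that the following hold.
\begin{itemize}
\item[(a)] If $\M$ halts, then $\mu_\M$ is the law of a real symmetric block matrix $H$ with $H_{ab}=0$ whenever $a\not\sim b$, and in particular for $a=b$.
\item[(b)] If $\M$ does not halt, there is no norm-bounded sequence of hermitian block matrices $H$ along which the law tends to $\mu_\M$ and $\sum_{a\not\sim b}\|H_{ab}\|_2^2\to0$.
\end{itemize}
\end{theo}

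The construction uses two known devices: the Mermin--Peres magic square (\cite{Me}), and the encoding of measurement contexts by orthogonality graphs (\cite{CSW}, \cite{MRV}).

A {\it magic square} is a $3\times3$ array of self-adjoint involutions which commute along each row and column, the product being $-1$ for the last column and $+1$ for the other five lines. If its upper left corner is $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$, its last entry equals both $acbd$ and $-abcd$. Hence $bc=-cb$. In terms of Pauli matrices, $a=1\otimes\sigma_x$, $b=\sigma_x\otimes1$, $c=\sigma_z\otimes1$, $d=1\otimes\sigma_z$ determine a magic square with traceless entries.

Introduce symbols $s_1,\dots,s_{28}$ and $y_1,\dots,y_4$, and five $3\times3$ arrays of further symbols. Denote the $(1,2)$ and $(2,1)$ entries of the $k$-th array by $A_k$ and $Z_k$. Substitute $x_k=s_{4k-3}+\dots+s_{4k}$ into the forms of Section \ref{horn}, and put $\ell_j=0$, $\mu_j=\delta_0$ for $19\le j\le32$. Then $\ell_j=\sum_ib_{ji}s_i$ with $b_{ji}\in\{0,1\}$ and at most eight nonzero terms.

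A {\it context} $\fc$ is one of the following sets of symbols, together with $64$ permitted assignments $\omega:\fc\to\{\pm1\}$:
\begin{itemize}
\item[(i)] the $28$ sets $\{s_i,Z_1,\dots,Z_5\}$, with all assignments;
\item[(ii)] the $140$ sets $\{s_i,A_k\}\cup\{Z_l:l\ne k\}$, with all assignments;
\item[(iii)] the $30$ sets formed by $y_1,\dots,y_4$ and a row or column of one of the arrays, with those assignments whose product along that line is the one required in a magic square.
\end{itemize}
Number the assignments of $(Z_1,\dots,Z_5)$ by $j=1,\dots,32$. Give $(\fc,\omega)$ the multiplicity $1+j+b_{ji}\,\omega(s_i)$ if $\fc$ is the $i$-th context of type (i) and $\omega$ restricts to the $j$-th assignment. Give it multiplicity $1$ for the other types. The vertices of $G$ are the pairs $(\fc,\omega)$, repeated according to multiplicity. Their number is
$$64\cdot170+56\sum_{j=1}^{32}(1+j)=64\cdot660=K.$$
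Two distinct vertices are adjacent if their assignments agree on all common symbols. Note that $G$ does not depend on $\M$. Finally, set
\begin{equation}\label{muM}
\mu_\M=\frac{659}{660}\,\delta_{-1}+\frac1{660}\cdot\frac1{32}\sum_{j=1}^{32}\delta_{197+28j}*\mu_j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thpattern}]
A {\it model} is a realization of the symbols as self-adjoint involutions in a tracial algebra, such that in each context they commute and their joint law is uniform on the permitted assignments. In a model, let $p_a$ be the joint spectral projection belonging to the vertex $a$, and let $z_1,\dots,z_{32}$ be the joint spectral projections of $Z_1,\dots,Z_5$. Then
\begin{equation}\label{sum}
\sum_ap_a=170+\sum_{i,j}z_j(1+j+b_{ji}s_i)=\sum_jz_j\bigl(198+28j+\ell_j(x)\bigr).
\end{equation}
Conjugation by $A_k$ changes the sign of $Z_k$ and fixes all $s_i$ and the other $Z_l$. These conjugations permute the $z_j$ transitively, so $\tau(z_jy)=\tau(y)/32$ for all $y$ in the algebra generated by the $s_i$. Moreover the $z_j$ commute with that algebra, and $\|\ell_j(x)\|\le8$, so the $32$ summands in \eqref{sum} contribute to disjoint parts of the spectrum. We conclude:
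\begin{itemize}
\item[$(*)$] $\sum_ap_a$ has law $\frac1{32}\sum_j\delta_{198+28j}*\mu_j$ if and only if $\ell_j(x)$ has law $\mu_j$ for every $j$.
\end{itemize}

(a) Take the matrices $x_k$ of Theorem \ref{thhorn}(a), doubled so that their size $N$ is even. Each is a sum of four traceless involutions, by the following standard argument. Order its eigenvalues so that their partial sums $t_1,\dots,t_N=0$ lie in $[-1,1]$. In an eigenbasis the matrix equals
$$\diag(t_1,-t_1,t_3,-t_3,\dots)+\diag(0,t_2,-t_2,\dots,t_{N-2},-t_{N-2},0),$$
and $\diag(t,-t)$ is the sum of the two involutions $\frac t2\sigma_z\pm\sqrt{1-t^2/4}\,\sigma_x$. This defines $s_1,\dots,s_{28}$. Realize the five magic squares and the $y_i$ by Pauli matrices on further tensor factors. We obtain a model in which all $p_a$ have the same rank.

Let $V_a$ be an isometry onto the range of $p_a$, let $V=(V_1,\dots,V_K)$, and put $H=V^*V-1$. Distinct nonadjacent vertices disagree on a symbol, so their projections are orthogonal. Hence $H_{ab}=0$ for $a\not\sim b$. The nonzero eigenvalues of $V^*V$ are those of $VV^*=\sum_ap_a$, and they form a proportion $64/K=1/660$ of all its eigenvalues. By $(*)$, the law of $H$ is $\mu_\M$. Replacing each complex entry by the corresponding real $2\times2$ matrix makes $H$ real.

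(b) Such a sequence defines an element $H$ of a matrix ultraproduct with law $\mu_\M$, and projections $P_a$ of trace $1/K$ with $\sum_aP_a=1$ and $P_aHP_b=0$ for $a\not\sim b$. As $1+H\ge0$, we may put
$$p_a=(1+H)^{1/2}P_a(1+H)^{1/2}.$$
Since $P_a(1+H)P_b=\delta_{ab}P_a$ for $a\not\sim b$, the $p_a$ are projections of trace $1/K$, orthogonal for distinct nonadjacent vertices. Their sum is $1+H$. They lie under the support $e$ of $1+H$, which has trace $64/K$ by \eqref{muM}.

Fix a context $\fc$, and choose for each permitted $\omega$ one copy of the vertex $(\fc,\omega)$. The corresponding $64$ projections are orthogonal, so their sum is $e$. Varying one choice at a time shows that all copies of $(\fc,\omega)$ carry the same projection $p_{\fc,\omega}$. For a symbol $s\in\fc$, the element $\sum_\omega\omega(s)p_{\fc,\omega}$ is an involution in the corner defined by $e$. It does not depend on $\fc$, because its $\pm1$-eigenprojection in one context is orthogonal to its $\mp1$-eigenprojection in any other. So this corner contains a model. By \eqref{muM} and $(*)$, each $\ell_j(x)$ has law $\mu_j$. By Theorem \ref{thhorn}(b), $\M$ halts.
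\end{proof}

\section{A variational problem for singular values}
\label{energy}

From now on blocks are indexed by $a,b\in\{-K,\dots,K\}$. The indices $a\ne0$ carry a common size $m\geq 1$, and the index $0$ carries an arbitrary size, possibly zero. We put $\tau=\Tr/(2Km)$ and define $\|\cdot\|_1$, $\|\cdot\|_2$ accordingly. Thus $P=\sum_{a\neq0}P_a$ has $\tau(P)=1$. Write $a\sim b$ if $ab>0$ and $|a|,|b|$ are adjacent in $G$. Set
$$C=5K,\qquad\gamma=\frac{2C}{C-1},\qquad\rho=1100,\qquad\eta=2K\rho,$$
$$
c_{ab}=\begin{cases}0,&a=b\ne0,\\-1,&a\sim b,\ a<b,\\C&\text{otherwise,}\end{cases}
\qquad\cE(B)=\sum_{a,b}c_{ab}\|B_{ab}\|_2^2 .
$$
Fix a rational $\varepsilon\in\,]0,1/4]$, and define
\begin{equation}\label{qab}
q_{ab}=1-\varepsilon+\frac\varepsilon C\,c_{-a,b},\qquad Q(X)=\sum_{a,b}q_{ab}\|X_{ab}\|_2^2 .
\end{equation}
As $c_{ab}=c_{-b,-a}$, the array $q$ is symmetric. It takes the three values $1$, $1-\varepsilon$ and $1-\varepsilon-\varepsilon/C$, all in $[\frac12,1]$, and $q_{ab}=1$ unless $ab<0$. The matrix $B$ with blocks $B_{ab}=X_{-a,b}$ has the same singular values as $X$, and
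\begin{equation}\label{QE}
Q(X)=(1-\varepsilon)\|X\|_2^2+\frac\varepsilon C\,\cE(B).
\end{equation}
For a machine $\M$ and an integer $\lambda\ge\eta$, define the measure $\nu=\delta_\lambda*\mu_\M$ on $]0,\infty[$ and the rational numbers
$$
m_2=\int x^2d\mu_\M,\qquad
\Theta=(1-\varepsilon)\int x^2d\nu+\frac\varepsilon C\Bigl(-\gamma m_2+\frac{5C\eta^3}\lambda\Bigr).
$$

\begin{theo}\label{thenergy}
{\rm (a)} If $\M$ halts, then for every integer $\lambda\ge\eta$ there is a real symmetric $X$, with empty block $0$ and $X_{ab}=0$ unless $ab<0$, such that $|X|$ has law $\nu$ and $Q(X)\le\Theta$.

{\rm (b)} If $\M$ does not halt, there are an integer $\lambda\ge\eta$, a number $\delta>0$ and an even Lipschitz function $f$ with $f(0)=0$ such that, for all block sizes and all hermitian $X$,
\begin{equation}\label{dual}
Q(X)+\tau(f(X))\ge\Theta+\delta+\int f\,d\nu .
\end{equation}
\end{theo}

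The idea is that for large $\lambda$ a near-minimizer has the form $B\approx\lambda+T+H$, where $H$ is hermitian with law $\mu_\M$ and $T$ is skew hermitian. Optimizing over $T$ replaces $c_{ab}$ and $c_{ba}$ by their harmonic mean. Accordingly, for distinct nonzero $a,b$ put
$$
\theta_{ab}=\frac{c_{ba}-c_{ab}}{c_{ab}+c_{ba}},\qquad
h_{ab}=c_{ab}(1+\theta_{ab})=\frac{2c_{ab}c_{ba}}{c_{ab}+c_{ba}},
$$
and let $\theta_{ab}=h_{ab}=0$ for all other pairs. Then $\theta$ is antisymmetric with $|\theta_{ab}|\le2$, and $h$ is symmetric. We have $h_{ab}=-\gamma$ if $a\sim b$, and $h_{ab}\ge0$ otherwise.

\begin{proof}[Proof of Theorem \ref{thenergy}(a)]
Take $H$ from Theorem \ref{thpattern}(a), and let $T_{ab}=\theta_{ab}H_{ab}$ for $a,b>0$. Then $T$ is real and skew symmetric, with $\|T\|\le\eta$. The matrix
$$B^+=e^{T/\lambda}(\lambda+H)=\lambda+T+H+\Delta$$
has singular value distribution $\nu$, and $\|\Delta\|\le\eta^2/(2\lambda)+\eta\rho/\lambda\le\eta^2/\lambda\le\eta$. For $a,b>0$ let $X_{-a,b}=B^+_{ab}$, let $X_{b,-a}$ be its transpose, and let the other blocks vanish. The two halves of $X$ contribute equally to \eqref{QE}. Hence, with norms normalized as in Section \ref{pattern} on the right,
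$$
\cE(B)=\sum_{a,b>0}c_{ab}\|B^+_{ab}\|_2^2\le\sum_{a,b>0}h_{ab}(1+\theta_{ab})\|H_{ab}\|_2^2+C\bigl(4\eta\|\Delta\|+\|\Delta\|^2\bigr).
$$
The terms containing $\theta_{ab}$ cancel in pairs, so $\cE(B)\le-\gamma m_2+5C\eta^3/\lambda$.
\end{proof}

For part (b), say that a complex matrix is {\it of type $\nu$} if it has rank $2Km$ and its nonzero singular values have distribution $\nu$.

\begin{claim}\label{gap}
If $\M$ does not halt, there are an integer $\lambda\ge\eta$ and $\delta>0$ such that $Q\ge\Theta+\delta$ on all matrices of type $\nu$, for all block sizes.
\end{claim}

\begin{proof}
Otherwise, by \eqref{QE}, there is for each $\lambda$ a matrix $B$ of type $\nu$ such that
\begin{equation}\label{small}
\cE(B)\le-\gamma m_2+o(1)\qquad(\lambda\to\infty).
\end{equation}
Write its polar decomposition as $B=U(\lambda+H)$. Here $U$ is a partial isometry with $\tau(U^*U)=1$, and $H$ is hermitian, is supported on the range of $U^*U$, and has law $\mu_\M$ there. After multiplying $B$ on the left by a block diagonal unitary, we may assume that $0\le U_{aa}\le1$ for $a\ne0$.

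We first show that $U$ is close to $P$. Let $u_a=2K-2a$ and $v_a=2K+2a$ for $a\ne0$, and $u_0=v_0=0$. Let $\cE'$ be the quadratic form with coefficients $c'_{ab}=c_{ab}+u_a+v_b-4K$. For $a,b\neq0$ we have $c'_{ab}=c_{ab}+2(b-a)$. Thus $c'_{aa}=0$ for $a\ne0$, and all other coefficients are at least $1$. Each block row or column of $U$ with nonzero index has squared $2$-norm at most $1/(2K)$. Since $u_a,v_a\ge0$, it follows that
$$\cE'(U)-\cE(U)\le\frac1{2K}\sum_{a\ne0}(u_a+v_a)-4K=0.$$
Put $T=\lambda(U-P)$. Neither form involves the blocks $(a,a)$ with $a\ne0$, so
\begin{equation}\label{coerc}
\begin{split}
\cE(T)\ge\cE'(T)&\ge\lambda^2\Bigl(1-\sum_{a\ne0}\|U_{aa}\|_2^2\Bigr)\\
&\ge\lambda^2\Bigl(1-\sum_{a\ne0}\tau(U_{aa})\Bigr)=\tfrac12\|T\|_2^2 .
\end{split}
\end{equation}
Consequently $\cE(B)=\cE(T+UH)\ge\frac12\|T\|_2^2-2C\rho\|T\|_2-C\rho^2$, and \eqref{small} shows that $\|T\|_2$ is bounded.

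This has two consequences. First, $P(T+T^*)P=\lambda P(U+U^*-2)P$ is negative semidefinite, so
\begin{equation}\label{skew}
\|P(T+T^*)P\|_1=-\tau(P(T+T^*)P)=\|T\|_2^2/\lambda\to0.
\end{equation}
Second, $U-P$ and $U^*U-P$ tend to zero in $2$-norm. With $H'=PHP$, the same is then true of $H-H'$ and $UH-H'$. Comparing moments, we see that the law of $H'$ on the range of $P$ tends to $\mu_\M$. Moreover $\cE(B)=\cE(T+H')+o(1)$.

Now use $\cE(T)\geq\cE'(T)$, and expand the inequality $\cE'(T-T^0)\ge0$ for $T^0_{ab}=\theta_{ab}H'_{ab}$. This gives
$$
\cE(T+H')\ge2\,{\rm Re}\,\tau(T^*Y)+\sum_{a,b\ne0}(c_{ab}-c'_{ab}\theta_{ab}^2)\|H'_{ab}\|_2^2,
$$
where $Y=PYP$ has blocks
$$Y_{ab}=(c_{ab}+c'_{ab}\theta_{ab})H'_{ab}=\bigl(h_{ab}+2(b-a)\theta_{ab}\bigr)H'_{ab}.$$
The last coefficient is symmetric in $a,b$. So $Y$ is hermitian and bounded in norm, and the first term equals $\tau((T+T^*)Y)$, which tends to zero by \eqref{skew}. In the second term we may symmetrize the coefficients, which turns them into $\frac12(c_{ab}+c_{ba})(1-\theta_{ab}^2)=h_{ab}$. Therefore
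$$
\cE(B)\ge-\gamma m_2+\gamma\sum_{a\not\sim b}\|H'_{ab}\|_2^2+o(1).
$$
By \eqref{small}, the sum tends to zero. Merging the indices $a$ and $-a$ turns the matrices $H'$ into a sequence which is excluded by Theorem \ref{thpattern}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thenergy}(b)]
Take $\lambda,\delta$ from the claim and put $L=4(2K+1)\lambda$. The set $\mathcal F$ of even $L$-Lipschitz functions vanishing at $0$ is convex, and compact under pointwise convergence. Each hermitian $X$ defines a continuous affine function on it,
$$\Phi_X(f)=Q(X)+\tau(f(X))-\int f\,d\nu.$$

We show that $\max_{\mathcal F}\Phi_X\ge\Theta+\delta$. Passing to a blockwise direct sum of copies of $X$, we may assume that $2Km\,\nu$ has integer masses. Let $X'$ be a matrix of type $\nu$ with the same singular vectors as $X$, the singular values being matched in decreasing order. Then $\|X'\|\le2\lambda$, so the matrix with blocks $q_{ab}X'_{ab}$ has norm at most $L/2$. By convexity of $Q$,
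$$Q(X)\ge Q(X')-L\|X-X'\|_1\ge\Theta+\delta-L\|X-X'\|_1 .$$
This is the desired bound, because
\begin{align*}
L\|X-X'\|_1&=L\int_0^\infty\bigl|\tau(1_{\{|X|>x\}})-\nu(]x,\infty[)\bigr|\,dx\\
&=\max_{f\in\mathcal F}\Bigl(\tau(f(X))-\int f\,d\nu\Bigr).
\end{align*}

A rational convex combination of $\Phi_{X_1},\dots,\Phi_{X_k}$ equals $\Phi_X$ for a suitable blockwise direct sum $X$. So every convex combination has maximum at least $\Theta+\delta$. By the minimax theorem, some $f\in\mathcal F$ satisfies $\Phi_{X_i}(f)\ge\Theta+\delta$ for all $i\le k$. By compactness, one $f$ serves for all $X$.
\end{proof}

\section{Application to Gaussian Hamiltonian ensembles}
\label{gauss}

\subsection{Ensembles with a variance profile}

Fix one of the ten classes, and let $\mathbb M^{(n)}$ be its space of good Hamiltonians, as listed in \cite[Secs.\ 1, 2]{ES}. We need only the following facts, which can be read off from that list. The elements of $\mathbb M^{(n)}$ are hermitian matrices of size $d(n)\in\{n,2n,2n+1\}$. After reordering the basis they are $N\times N$ arrays of $r\times r$ {\it cells} $X_{ij}$, where $r=2$ for AII, CII, C, CI, DIII and $r=1$ otherwise. We call $i,j$ {\it sites}. The cells with $i\le j$ range independently over real vector spaces. In the chiral classes AIII, BDI, CII the sites fall into two parts, and cells within a part vanish. Every other off-diagonal cell may take any real multiple of a unitary matrix $u=\pm u^*$:
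\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Class & A, AI, AIII & B/D, BDI & AII, CII & C, CI & DIII\\
\hline
$u$ & $1$ & ${\rm i}$ & $1_2$ & $\sigma_z$ & ${\rm i}\sigma_z$\\
\hline
\end{tabular}
\end{center}

As in \cite{ES}, let $L_n$ be the empirical measure of the $p(n)$ eigenvalues which remain after discarding the zeros, repetitions and negative copies forced by the class. For even $V$ with $V(0)=0$,
\begin{equation}\label{trL}
\Tr V(X)=k_0\,p(n)\int V\,dL_n,
\end{equation}
where $k_0\in\{1,2,4\}$ depends on the class. We assume that $p(n)/n$ tends to a positive rational $\kappa$. This is automatic except in the chiral classes, where $p(n)$ is the size of the smaller part.

Let $Y_n$ have density proportional to $\exp(-n\Tr Y^2)$ on $\mathbb M^{(n)}$. This is the invariant Gaussian ensemble of \cite[Sec.\ 4.1]{ES} at a convenient scale. Given a symmetric nonnegative array $S$, the {\it variance profile}, let $X_n$ have the cells $\sqrt{S_{ij}}\,(Y_n)_{ij}$.

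Fix a rational $\vartheta$ with $0<2K\vartheta<\kappa$. For large $n$ choose disjoint sets $I_a$, $0<|a|\le K$, of $\lfloor\vartheta n\rfloor$ sites each. In the chiral classes, take those with $a<0$ from one part and those with $a>0$ from the other. Let $I_0$ contain the remaining sites. With $q$ from \eqref{qab}, we assume that for large $n$ and $i\in I_a$, $j\in I_b$:
\begin{itemize}
\item[(s1)] $S_{ij}=1/q_{ab}$ if $ab<0$;
\item[(s2)] $0\le S_{ij}\le1$ otherwise.
\end{itemize}
The values in (s2) are arbitrary and may depend on $n$. Taking them all equal to $1$ gives the example of the introduction, in which $1\le S_{ij}\le1+2\varepsilon$ throughout.

We use two classes of even potentials with $V(0)=0$. The class $\cT_{\rm pol}$ consists of the rational polynomials with positive leading coefficient. The class $\cT_{\rm b}$ consists of the bounded continuous functions with finitely many linear pieces and rational data. Put
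$$F_n(V)=\frac1{n^2}\log\E\exp\bigl(-n\Tr V(X_n)\bigr).$$

\begin{theo}\label{main}
Assume {\rm (s1), (s2)}. Let $\cT$ be $\cT_{\rm pol}$ or $\cT_{\rm b}$, let $A\geq 0$ be an integer, and let $F:\cT\to\R$ be any function with
$$\liminf_{n\to\infty}F_n(V)-A\le F(V)\le\limsup_{n\to\infty}F_n(V)+A .$$
Then the halting problem can be solved from any enumeration of the set $\{(V,y)\in\cT\times\mathbb Q:F(V)<y\}$. In particular, this set is not recursively enumerable, and $F$ is not computable.
\end{theo}

\begin{cor}\label{rate}
Assume {\rm (s1), (s2)}. Every subsequence has a further subsequence along which $L_n$ satisfies an LDP in the weak topology, with speed $n^2$ and a good rate function. No such rate function is effective.
\end{cor}

\begin{cor}\label{slow}
Assume in addition that $p(n)$ and the $S_{ij}$ are rational numbers computable from $n,i,j$. For every computable $n_0:\cT\to\N$ and every $A$, there is $V\in\cT$ such that $F_{n_0(V)}(V)$ has distance greater than $A$ from all limit points of $(F_n(V))_n$.
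\end{cor}

Regard the elements of $\mathbb M^{(n)}$ as block matrices in the sense of Section \ref{energy}, with $m=r\lfloor\vartheta n\rfloor$. Then $\Tr=n\alpha_n\tau$, where $\alpha_n\to\alpha=2Kr\vartheta$. The matrix $X_n$ is supported on a subspace $\mathbb V_n$ of dimension at most $9n^2$. There it has a density proportional to $e^{-\Psi}$, with
\begin{equation}\label{Psi}
\Psi(X)=n\sum_{i,j:\,S_{ij}>0}\frac{\Tr(X_{ij}^*X_{ij})}{S_{ij}}\ \ge\ n^2\alpha_nQ(X).
\end{equation}
Equality holds if $X_{ab}=0$ unless $ab<0$. By scaling,
\begin{equation}\label{chi}
\E\,e^{(1-s)\Psi(X_n)}=s^{-\dim\mathbb V_n/2}\le s^{-5n^2},\qquad0<s<1.
\end{equation}

\begin{proof}[Proof of the corollaries]
Since $\Psi(X)\ge\frac n2\Tr X^2$, equations \eqref{trL} and \eqref{chi} with $s=\frac12$ give
$$\PP\Bigl(\int x^2dL_n>y\Bigr)\le\exp\bigl(4n^2-np(n)y/4\bigr).$$
So the laws of $L_n$ are exponentially tight, and subsequential LDPs exist (\cite[Lemma 4.1.23]{DZ}). As $\{\int x^2d\mu>y\}$ is weakly open, any of their rate functions satisfies $I(\mu)\ge\frac\kappa4\int x^2d\mu-4$. By Varadhan's lemma, for $V\in\cT_{\rm b}$ the numbers $F_n(V)$ converge along the subsequence to
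$$F(V)=-\inf_\mu\Bigl(I(\mu)+k_0\kappa\int V\,d\mu\Bigr).$$
Since $\min I=0$, the infimum may be restricted to the compact set where $\frac\kappa4\int x^2d\mu\le4+2k_0\kappa\|V\|_\infty$. Finite nets of this set, consisting of rational measures, can be computed by moving mass towards $0$ onto a grid.

Suppose that $I=\sup_k\Phi_k$ is effective. Then the minimum of $\max_{j\le k}\Phi_j+k_0\kappa\int V$ over this set is computable from $k$ and $V$. By compactness it increases to $-F(V)$ as $k\to\infty$. So $\{(V,y):F(V)<y\}$ is recursively enumerable, contrary to Theorem \ref{main}. This proves Corollary \ref{rate}.

In Corollary \ref{slow}, $F_n(V)$ is computable from $n$ and $V$, being given by a Gaussian integral of a bounded computable function. If the assertion failed, $F(V)=F_{n_0(V)}(V)$ would contradict Theorem \ref{main}.
\end{proof}

\begin{remark}
The example can be given the same limit law as the invariant ensemble. In classes A and AI, for instance, take $\varepsilon$ small, put $S_{ij}=1-\sum_b(q_{ab}^{-1}-1)$ for $i,j\in I_a$, $a\ne0$, and put $S_{ij}=1$ in the other positions of (s2). All row sums of $S$ then equal $n$, so $X_n$ is a generalized Wigner matrix with the semicircle law of $Y_n$.
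\end{remark}

\subsection{Proof of Theorem \ref{main}}

For a unit vector $x$, the variable $\langle x,X_nx\rangle$ is a centred Gaussian of variance at most $1/n$. A $\frac14$-net of the unit sphere with at most $9^{6n}$ points gives
\begin{equation}\label{norm}
\PP(\|X_n\|>12)\le2\cdot9^{6n}e^{-18n}\le\tfrac12 .
\end{equation}
Put $V^+(x)=\max_{|y-x|\le12}V(y)$. For a machine $\M$, integers $\lambda\ge\eta$ and $t\ge1$, and $V\in\cT$, define
$$
\Xi(\M,\lambda,t,V)=-\alpha\Bigl(t^2\Theta+\int V^+(tx)\,\nu(dx)\Bigr)-3V^+(0).
$$
This number is computable from its arguments. We compare it with the free energy.

For the {\it lower bound}, suppose that $\M$ halts, and fix any $\lambda,t,V$. Take $X$ from Theorem \ref{thenergy}(a). Form the blockwise direct sum of as many copies of $X$ as fit into the sets $I_a$, and pad it with zeros. For $a<0<b$ replace each entry $x$ of the block $(a,b)$ by the cell $txu$, and its mirror image by $txu^*$. The result is a matrix $W_n\in\mathbb V_n$ with
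$$\Psi(W_n)\le n^2(\alpha t^2\Theta+o(1)).$$
It has $(\alpha+o(1))n$ nonzero eigenvalues, and their moduli, divided by $t$, have distribution $\nu$. On the event $\|X_n-W_n\|\le12$, Weyl's inequality gives $\Tr V(X_n)\le\Tr V^+(W_n)$. By the Gaussian shift formula, the symmetry of the norm ball, Jensen's inequality and \eqref{norm}, this event has probability at least $\frac12e^{-\Psi(W_n)}$. Since $V^+(0)\ge0$ and $d(n)\le3n$, we obtain
\begin{equation}\label{lower}
\liminf_{n\to\infty}F_n(V)\ge\Xi(\M,\lambda,t,V).
\end{equation}

For the {\it upper bound}, suppose that $\M$ does not halt, and take $\lambda,\delta,f$ from Theorem \ref{thenergy}(b). For each rational $\zeta>0$ there is $g\in\cT$ with
\begin{equation}\label{approx}
g(x)\ge f(x)-\zeta(1+x^2)\quad(x\in\R),\qquad\int g\,d\nu\le\int f\,d\nu+\zeta .
\end{equation}
Indeed, choose an integer $R$ beyond the support of $\nu$ such that $|f(x)|\le\zeta x^2/2$ for $|x|\ge R$. In the case of $\cT_{\rm b}$, approximate $f$ on $[-R,R]$ and extend by a constant. In the case of $\cT_{\rm pol}$, approximate $f$ on $[-2R,2R]$ and add a high even power of $2x/(3R)$.

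On $\mathbb V_n$ we have $\tau(1)\le3/\alpha_n$ and $\|X\|_2^2\le2Q(X)$. So \eqref{dual} and \eqref{approx} give
$$(1+2\zeta)Q(X)+\tau(g(X))\ge\Theta+\delta-\zeta-\frac{3\zeta}{\alpha_n}+\int g\,d\nu .$$
Divide by $1+3\zeta$, and put $\tilde g=g/(1+3\zeta)$ and $s=\zeta/(1+3\zeta)$. If $\zeta$ is fixed small enough, then for large $n$
$$(1-s)Q(X)+\tau(\tilde g(X))\ge D:=\Theta+\frac\delta2+\int\tilde g\,d\nu .$$
Let $V_t(x)=t^2\tilde g(x/t)$, which lies in $\cT$. Applying the last inequality to $X/t$ and using \eqref{Psi}, we find
$$(1-s)\Psi(X)+n\Tr V_t(X)\ge n^2\alpha_nt^2D.$$
By \eqref{chi}, $\limsup_nF_n(V_t)\le-\alpha t^2D+5\log(1/s)$. On the other hand, $\tilde g$ is locally Lipschitz and vanishes at $0$, so $\Xi(\M,\lambda,t,V_t)=-\alpha t^2(D-\delta/2)+O(t)$. Hence
\begin{equation}\label{upper}
\limsup_{n\to\infty}F_n(V_t)-\Xi(\M,\lambda,t,V_t)\to-\infty\qquad(t\to\infty).
\end{equation}

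Given $\M$, run it, and in parallel search for $\lambda$, $t$ and an enumerated pair $(V,y)$ with $y<\Xi(\M,\lambda,t,V)-A$. If $\M$ halts, then by \eqref{lower} the search never succeeds. If $\M$ does not halt, then by \eqref{upper} it does. This decides whether $\M$ halts, and Theorem \ref{main} is proven. \qed

\subsection{Generic profiles}

Let the class be nonchiral. Let $\mathcal P$ be the space of continuous symmetric functions $S:[0,1]^2\to\,]0,\infty[$ with the supremum norm. Write $F_n^S$ for the free energy of the profile $S_{ij}=S(i/N,j/N)$. An {\it oracle} for $S$ answers a rational $\zeta>0$ with any rational polynomial at distance less than $\zeta$ from $S$. Call $S$ {\it tractable} if some algorithm, given $V\in\cT_{\rm b}$ and any oracle for $S$, returns a rational number within distance $1$ of the interval $[\liminf_nF_n^S(V),\limsup_nF_n^S(V)]$.

\begin{cor}\label{generic}
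In each nonchiral class the tractable profiles form a meagre subset of $\mathcal P$.
\end{cor}

\begin{proof}
From $V\in\cT_{\rm b}$ one can compute $\zeta(V)>0$ such that, for large $n$, each of the following changes of the profile alters $F_n(V)$ by at most $1$:
\begin{itemize}
\item[(i)] changing all $\sqrt{S_{ij}}$ by at most $\zeta(V)$;
\item[(ii)] changing the rows and columns of at most $\zeta(V)N$ sites arbitrarily.
\end{itemize}
To see this, use the same $Y_n$ for both profiles. In case (ii), interlacing shows that $\Tr V(X_n)$ changes by at most $6\zeta(V)n$ times the total variation of $V$. In case (i), the Hoffman--Wielandt inequality bounds the change by ${\rm Lip}(V)\,\zeta(V)\sqrt{3y}\,n$ on the event $\Tr Y_n^2\le yn$. The complement has probability at most $e^{(4-y/2)n^2}$, which is negligible for $y>8+12\|V\|_\infty$.

Suppose that the tractable profiles are not meagre. There are countably many algorithms, so one of them works on a dense subset of some open ball $\mathcal U\subset\mathcal P$ with rational data. Truncating a rational polynomial slightly below its maximum, we find a computable $S^0\in\mathcal U$ whose maximum is the square of a rational number and is attained on a whole square with rational corners, away from the diagonal. Divide this square into $K^2$ equal subsquares. On these and their mirror images multiply $S^0$ by the factors $1/q_{ab}$, $a<0<b$, and call the result $S^*$. Choose $\varepsilon$ so small that all profiles in $\mathcal P$ between $S^0$ and $(1+2\varepsilon)S^0$ lie in $\mathcal U$. Up to a rational rescaling of $X_n$ and changes at a bounded number of sites, $S^*$ satisfies (s1), (s2). So the conclusion of Theorem \ref{main} holds for $S^*$ and $\cT_{\rm b}$.

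Given $V$, smooth the jumps of $S^*$ within thin strips to compute $S'\in\mathcal U$ which differs from $S^*$ as in (ii). Let $\mathcal U'$ be the open set of $S\in\mathcal U$ with $\|\sqrt S-\sqrt{S'}\|_\infty<\zeta(V)$. Search for a rational polynomial in $\mathcal U'$ together with a terminating run of the algorithm on $V$ whose oracle answers are valid for that polynomial. Validity of finitely many answers is an open condition on the profile. By density the search therefore succeeds, and the run found is also valid for some $S\in\mathcal U'$ on which the algorithm works. By (i) and (ii), its output is within distance $3$ of the interval belonging to $S^*$. This procedure uses no oracle, so it contradicts Theorem \ref{main} with $A=3$.
\end{proof}

\end{document}
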